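# Tracking Drifting Functions By Forgetting At Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tracking of a real-valued target from a uniformly bounded class $\mathcal F$. Examples come from a fixed, unknown distribution $D$, and between examples the target moves by at most $\Delta$ in $L_q(D)$. Helmbold and Long asked for general lower bounds for real-valued tracking, and for results about losses such as the square loss.

Let $d(\gamma)$ be the fat-shattering function of $\mathcal F$. For exact labels we give one algorithm which, for all $\gamma$ at once, errs by more than $40\gamma$ with probability $O\big((d(\gamma)\Delta/\gamma)^{q/(q+1)}\big)$. It is not told $q$, and it needs only a positive lower bound on $\Delta$. For every convex class and every $\gamma$ with $d(\gamma)\ge2$, this is optimal up to constant factors in the probability and in the size of the error. Gaussian label noise of variance $s^2$ multiplies $d(\gamma)$ by $1+s^2/\gamma^2$, and the bounds then match up to logarithmic factors. This determines the optimal $p$th power loss, up to logarithmic factors, for every convex class that shatters two points at some scale.

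The usual ways of discounting old data can miss these rates by a polynomial factor. For norm-bounded linear functions on Hilbert space, with standard Gaussian noise and $L_1$ drift, the optimal excess square loss is $\tilde\Theta(\Delta^{2/5})$. Every algorithm that uses an unordered window of fixed length has loss $\Omega(\Delta^{1/3})$. So does ridge regression with any nonnegative weights chosen in advance.

## 1 Introduction

A harbor master maintains a chart of the sea floor from soundings taken by passing boats. A new wreck shows up in a single sounding, and averaging that sounding with last year's would conceal it. A thin layer of silt becomes visible only after many soundings are averaged. How long should a sounding be kept? We will see that the right answer depends on the size of the error one wants to avoid, and that a single chart can be nearly optimal for all sizes together.

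We work in the model of Helmbold and Long (1994). An adversary fixes a distribution $D$ and targets $f_1,f_2,\ldots$ from a known class $\mathcal F$, with consecutive targets at distance at most $\Delta$. On trial $t$ a point $x_t$ is drawn from $D$. The tracker predicts $f_t(x_t)$ and then receives a label.

For $\{0,1\}$-valued classes of VC-dimension $d$, Helmbold and Long showed that minimizing disagreements on a window of recent examples gives error $\epsilon$ when $\Delta$ is of order $\epsilon^2/(d\ln\frac1\epsilon)$. They also showed that $\epsilon^2/d$ cannot be exceeded, up to constants, for halfspaces or boxes. Long (1999) removed the logarithm.

Helmbold and Long observed that their upper bound extends to the absolute loss for classes of finite pseudo-dimension. They left open the treatment of other losses and the proof of general lower bounds for real-valued classes. They also asked whether gradually decreasing weights would improve on a window.

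Suppose that drift is measured in $L_q(D)$ and that the labels have noise level $s\ge0$. Let $d(\gamma)$ be the largest number of points that $\mathcal F$ shatters with gap $\gamma$, and put

$$\epsilon_s(\gamma)=\min\left\{1,\ \left(\Big(1+\frac{s^2}{\gamma^2}\Big)\frac{d(\gamma)\,\Delta}{\gamma}\right)^{q/(q+1)}\right\}.\tag{1.1}$$

We prove the following.

- For any bounded class, one algorithm errs by more than $40\gamma$ with probability $O(\epsilon_{sL}(\gamma))$, for all $\gamma$, all $q$, and all $\Delta$ above a chosen floor $\Delta_0$ (Theorem 8). Here $L=O(\ln(e/\Delta_0))$, so no logarithm appears when the labels are exact.
- For any convex class with $d(\gamma)\ge2$, and exact labels or Gaussian noise, every algorithm can be made to err by at least $\gamma/2$ with probability at least $\epsilon_s(\gamma)/16$ (Theorem 12).
- These bounds determine the optimal $p$th power loss of such a class up to logarithmic factors. For exact labels and polynomially growing $d(\gamma)$ they determine it up to constants, except at one critical exponent (Corollary 13).
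- Windows are polynomially suboptimal for a wide range of convex classes (Theorem 14). For linear regression, weights do not repair the loss (Theorem 15).

For exact labels and $q=1$, the tolerable drift is therefore of order $\gamma\epsilon^2/d(\gamma)$, up to constant changes in $\gamma$. This is the real-valued counterpart of $\epsilon^2/d$. The table shows some consequences for the square loss under $L_1$ drift.

| Class | Labels | Optimal loss | Any window tracker |
|---|---|---|---|
| Lipschitz functions on $[0,1]^4$ | exact | $\Theta(\Delta^{2/5})$ | $\Omega(\Delta^{1/3})$ |
| Lipschitz functions on $[0,1]$ | Gaussian noise | $\tilde\Theta(\Delta^{1/2})$ | $\Omega(\Delta^{2/5})$ |
| Unit ball of Hilbert space | Gaussian noise | $\tilde\Theta(\Delta^{2/5})$ | $\Omega(\Delta^{1/3})$ |

A single window fails because the adversary can spend its allowance in two ways. It can move the target a long way on a rare set, which calls for a short memory. It can also place small features everywhere, which calls for a long one. Our algorithm chooses a separate memory length for each size of error. Each choice produces an interval that is likely to contain $f_t(x_t)$. The algorithm intersects these intervals, from widest to narrowest, for as long as they agree.

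Several of our tools are borrowed. Choosing the longest window that still admits a good fit follows Hanneke, Kanade and Yang (2015), and our measure of fit resembles that of Yatracos (1985). We avoid logarithms by taking a median of three estimates, with the level-set argument that Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy (2024) gave for a majority of three classifiers. Intersecting intervals is the method of Lepski (1990), in the form used by Goldenshluger and Nemirovski (1997). Our lower bound adapts the construction of Helmbold and Long.

For stationary targets, fat-shattering was introduced by Kearns and Schapire (1994) and related to learnability by Bartlett, Long and Williamson (1996) and Alon, Ben-David, Cesa-Bianchi and Haussler (1997). Anthony and Bartlett (2000) studied the probability of an error larger than a given tolerance. The failure of windows is related to the failure of a single bandwidth for spatially inhomogeneous functions (Donoho and Johnstone, 1998).

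For drifting targets, Mohri and Muñoz Medina (2012), Hanneke and Yang (2019) and Mazzetto and Upfal (2023) give bounds for general losses using windows. Brock and Nagler (2026) analyze weighted risk minimization, including linear and nonparametric regression. Those papers allow the distribution of the points to change, and their general bounds do not need the target to lie in the class. Our results assume a fixed $D$ and targets in $\mathcal F$. Within this model, we know of no earlier result that gives matching bounds for arbitrary convex classes.

## 2 Notation and Mathematical Preliminaries

Throughout, $\mathcal F$ is a class of at least two functions from a set $X$ to $[-1,1]$. We ignore questions of measurability. We write $u_+=\max(u,0)$ and

$$\ell(u)=7+\ln(1+u).$$

The constant 7 makes $\ell^8$ concave on $[0,\infty)$.

Points $a_1,\ldots,a_n$ are *shattered with gap $\gamma$* if there are reals $r_1,\ldots,r_n$ with the following property. For each $I\subseteq\{1,\ldots,n\}$, some $f_I\in\mathcal F$ has $f_I(a_i)\ge r_i+\gamma$ for $i\in I$ and $f_I(a_i)\le r_i$ for $i\notin I$. Let $d(\gamma)$ be the largest such $n$. This function is nonincreasing, and we assume it is finite for every $\gamma>0$.

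Let $1\le q<\infty$ and $0<\Delta\le1$. A sequence $\langle f_t\rangle$ in $\mathcal F$ is *$(\Delta,q,D)$-admissible* if $\|f_t-f_{t+1}\|_{L_q(D)}\le\Delta$ for all $t$. The sequence is fixed before any example is drawn.

The label on trial $t$ is $y_t=f_t(x_t)+\zeta_t$. The pairs $(x_t,\zeta_t)$ are independent, and $x_t$ has distribution $D$. The noise has *level $s$* if

$$\mathbf E(e^{\eta\zeta_t}\mid x_t)\le e^{\eta^2s^2/2}\quad\text{for all real }\eta.$$

Level 0 means exact labels. Labels in $\{-1,1\}$ with conditional mean $f_t(x_t)$ have level 1. For such labels the $L_1$ drift is twice the total variation distance between consecutive distributions of examples.

A *tracker* is a possibly randomized rule that produces a prediction $\hat y_t$ from $x_t$ and the earlier examples. For $p\ge1$ its *risk* is

$$\limsup_{t\to\infty}\ \sup\ \mathbf E\,|\hat y_t-f_t(x_t)|^p .$$

The supremum is over all $D$ and all admissible sequences, and the noise is taken to be $N(0,s^2)$, independent of the points. For $p=2$ this is the excess square loss. Let $R_p(\Delta)$ be the infimum of the risk over all trackers.

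We need a counting lemma. A family of partial $\{0,1\}$-valued functions *shatters* a set if every labeling of that set is realized by a member defined on all of it. A set $S$ *completes* a partial function if it contains all of its ones and none of its zeros.

**Lemma 1 (after Alon, Hanneke, Holzman and Moran (2021)):** *Let $\mathcal P$ be a family of partial functions on an $N$-element set that shatters no set of more than $k$ elements, where $k\ge1$ is an integer. Then there is a family $\mathcal S$ containing a completion of each member of $\mathcal P$, with $\ln|\mathcal S|\le2k\,\ell(N/k)^2$.*

**Proof:** The number of sets of size at most $k$ is at most $\binom{N+k}{k}\le e^{k\ell(N/k)}$. Call the number of sets shattered by a family its *strength*.

For a family $\mathcal Q$ and an element $x$, let $\mathcal Q_0$ and $\mathcal Q_1$ be the subfamilies taking the values 0 and 1 at $x$. Neither shatters a set containing $x$. If both shatter $T$, then $\mathcal Q$ shatters both $T$ and $T\cup\{x\}$. So their strengths sum to at most the strength of $\mathcal Q$.

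To complete $g\in\mathcal P$, start with $\mathcal Q=\mathcal P$ and scan the elements in a fixed order. At $x$, let $b$ index the stronger of $\mathcal Q_0$ and $\mathcal Q_1$, with ties going to 0. If $g(x)=1-b$, record $x$, output $1-b$, and replace $\mathcal Q$ by $\mathcal Q_{1-b}$. Otherwise output $b$.

Each recorded element at least halves the strength, which stays positive because $g\in\mathcal Q$. Hence at most $k'=\lfloor k\ell(N/k)/\ln2\rfloor$ elements are recorded. They determine the output. Since $k'\ge k$, there are at most $e^{k'\ell(N/k)}$ outputs. □

**Lemma 2:** *Suppose that $2/\gamma$ is an integer and $d=d(\gamma)\ge1$. For any $x_1,\ldots,x_n$ there is a set $\mathcal C\subseteq\mathbf R^n$ with $\ln|\mathcal C|\le2d\,\ell(2n/(\gamma d))^2$ such that each $g\in\mathcal F$ has a $u\in\mathcal C$ with $|g(x_i)-u_i|\le\gamma$ for all $i$.*

**Proof:** For $0\le j<2/\gamma$, let $g$ label the pair $(i,j)$ with 1 if $g(x_i)\ge-1+(j+1)\gamma$, and with 0 if $g(x_i)\le-1+j\gamma$. A shattered set of pairs cannot use a point of $X$ twice, so it has at most $d$ elements. Apply Lemma 1, and map each completion $S$ to the vector with coordinates $u_i=-1+\gamma\,|\{j:(i,j)\in S\}|$. □

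## 3 Aging evidence and errors of a given size

In this section we build a predictor whose only aim is to avoid errors of size $10\gamma$. Fix $\gamma\in\{1,\frac12,\frac14,\ldots\}$, and write $d=d(\gamma)$. If $d=0$, any two members of $\mathcal F$ differ by less than $\gamma$ everywhere, and we predict with a fixed member. Assume now that $d\ge1$.

The predictor is given $\mathcal F$, $s$, and a floor $\Delta_0\in(0,1]$, which limits its memory. Put

$$L=\ell(4/\Delta_0),\qquad V=\left\lceil5d\Big(1+\frac{s^2L^2}{\gamma^2}\Big)\right\rceil.\tag{3.1}$$

On trial $t>6/\Delta_0$, it divides the earlier examples into three *streams* according to their age modulo 3. It then treats each stream as follows.

Renumber the stream as $(x_1,y_1),(x_2,y_2),\ldots$, newest first, so that example $i$ has age at most $3i$. A *length* is a power of two $n$ with $1\le n\le2/\Delta_0$. For each length, let $\mathcal C_n$ be given by Lemma 2 for $x_1,\ldots,x_n$, and define

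$$\mathcal T_n=\big\{\{i\le n:u_i-u_i'>7\gamma\}:u,u'\in\mathcal C_n\big\}.$$

A function $g$ *passes at $n$* if

$$\Big|\sum_{i\in T}(y_i-g(x_i))\Big|\le2\gamma|T|+\gamma V\qquad\text{for all }T\in\mathcal T_n.\tag{3.2}$$

The stream's hypothesis $h$ is a member of $\mathcal F$ that passes at the longest possible initial run of the lengths $1,2,4,\ldots$. The *scale-$\gamma$ prediction* is the median of the values of the three hypotheses at the new point.

We first show that two functions which pass at the same length nearly agree on the sample.

**Lemma 3:** *If $g,g'\in\mathcal F$ both pass at $n$, then $g(x_i)-g'(x_i)>9\gamma$ for at most $2V$ indices $i\le n$.*

**Proof:** Take $u,u'\in\mathcal C_n$ approximating $g,g'$, and let $T=\{i:u_i-u_i'>7\gamma\}$. This set contains all the indices in question, and $g(x_i)-g'(x_i)>5\gamma$ on it. Applying (3.2) to both functions gives $5\gamma|T|\le4\gamma|T|+2\gamma V$. □

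For the analysis, fix a $(\Delta,q,D)$-admissible sequence with $\Delta\ge\Delta_0$, and let $f$ be the current target. Put

$$\epsilon=(V\Delta/\gamma)^{q/(q+1)},$$

and assume in Lemmas 4–6 that $\epsilon<1$. Let $m$ be the power of two with $V/\epsilon\le m<2V/\epsilon$. Since $V/\epsilon=\gamma\epsilon^{1/q}/\Delta$, we have

$$m<2\gamma\epsilon^{1/q}/\Delta\le2\gamma/\Delta_0,\tag{3.3}$$

so $m$ is a length. It is the window we would use if $\Delta$ and $q$ were known. In this section and the next, $C$ denotes a constant that depends only on $q$ and may change from line to line.

**Lemma 4:** *For each length $n\le m$, the probability that $f$ fails at $n$ is at most $C(n/m)^2$.*

**Proof:** Write $y_i-f(x_i)=b_i+\zeta_i$, where $b_i$ is the difference at $x_i$ between the old target and $f$. The triangle inequality in $L_q(D)$ gives $\mathbf E|b_i|^q\le(3n\Delta)^q$ for $i\le n$. If $f$ fails, then

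$$\sum_{i\le n}(|b_i|-\gamma)_+>\frac{\gamma V}2\qquad\text{or}\qquad\max_{T\in\mathcal T_n}\Big(\Big|\sum_{i\in T}\zeta_i\Big|-\gamma|T|\Big)>\frac{\gamma V}2.$$

We have $(|b|-\gamma)_+\le\gamma(|b|/\gamma)^q$. By Markov's inequality and (3.3), the first event has probability at most

$$\frac{2n}V\Big(\frac{3n\Delta}\gamma\Big)^q=\Big(\frac nm\Big)^{q+1}\frac{2m}V\Big(\frac{3m\Delta}\gamma\Big)^q\le\Big(\frac nm\Big)^2\cdot\frac4\epsilon\cdot6^q\epsilon.$$

The second event is impossible if $s=0$. Otherwise condition on the points, which fixes $\mathcal T_n$. For $\eta=2\gamma/s^2$, each $T$, and either sign,

$$\mathbf E\exp\Big(\eta\Big(\pm\sum_{i\in T}\zeta_i-\gamma|T|\Big)\Big)\le1.$$

By (3.3), $2n/\gamma\le4/\Delta_0$, so $|\mathcal T_n|\le e^{4dL^2}$. The second event therefore has probability at most

$$2e^{4dL^2}e^{-\gamma^2V/s^2}\le2e^{-L^2}\le2/m^2,$$

where we used (3.1), $L\ge2$ and $m\le e^L$. □

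Next we pass from the sample to the distribution. To avoid logarithms later, we do so inside an arbitrary region $R\subseteq X$. Define

$$Z_n(R)=\sup_{g\in\mathcal F}\Big(n\,D\big(R\cap\{g-f\ge10\gamma\}\big)-3\,\big|\{i\le n:g(x_i)-f(x_i)>9\gamma\}\big|\Big)_+.$$

**Lemma 5:** *For $n\le m$, $\ (\mathbf EZ_n(R)^4)^{1/4}\le CV\,\ell(2mD(R)/V)^2$.*

**Proof:** Draw an independent second sample $x_1',\ldots,x_n'$. Define $Z'$ like $Z_n(R)$, but replace the first term by the number of $x_i'$ in $R\cap\{g-f\ge10\gamma\}$. By Jensen's inequality it suffices to bound $\mathbf EZ'^4$.

Generate the two samples by drawing $n$ pairs of points and letting a fair coin decide, in each pair, which point goes to which sample. Condition on the pairs. Let $U$ be the set of positions, among the $2n$, whose points lie in $R$.

Each $g$ defines a partial function on $U$, equal to 1 where $g-f\ge10\gamma$ and to 0 where $g-f\le9\gamma$. This family shatters at most $d\le V$ positions. Lemma 1 gives a family $\mathcal S$ of completions with $\ln|\mathcal S|\le2V\ell(|U|/V)^2$.

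For $S\in\mathcal S$, let $Y_S$ be the number of its positions in the second sample minus three times the number in the first. Then $Z'\le\max_S(Y_S)_+$. The pairs contribute independently to $Y_S$. A pair contributes 0 if it misses $S$ and $-2$ if it lies in $S$. Otherwise it contributes $1$ or $-3$ with equal probability.

Since $(e^{1/2}+e^{-3/2})/2<1$, we have $\mathbf Ee^{Y_S/2}\le1$. Hence $Z'$ exceeds $2\ln|\mathcal S|+2u$ with conditional probability at most $e^{-u}$. Its conditional fourth moment is thus at most $CV^4\ell(|U|/V)^8$. Finally, use the concavity of $\ell^8$ and the bound $\mathbf E|U|\le2mD(R)$. □

**Lemma 6:** *Let $h$ be the hypothesis of one stream, and let $\psi(x)=\mathbf{Pr}(h(x)-f(x)\ge10\gamma)$. Then $\int\psi^2\,dD\le C\epsilon$.*

**Proof:** Fix $R$. If $f$ passes at all lengths up to $n$, then so does $h$. In that case Lemma 3 gives

$$D\big(R\cap\{h-f\ge10\gamma\}\big)\le\frac{6V+Z_n(R)}n.\tag{3.4}$$

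By Lemma 5, for $n\le m$ the numerator has $L_4$ norm at most $W=CV\ell(2mD(R)/V)^2$.

The expectation of the left side of (3.4) is $\int_R\psi\,dD$. We split this expectation according to the first length at which $f$ fails.

- If $f$ fails at 1, we bound the left side by 1.
- If $f$ first fails at $n$, where $2\le n\le m$, we use (3.4) at $n/2$.
- If $f$ passes at all lengths up to $m$, we use (3.4) at $m$.

Hölder's inequality with exponents $4/3$ and $4$, together with Lemma 4, yields

$$\int_R\psi\,dD\le\frac C{m^2}+\sum_{n=2,4,\ldots,m}C\Big(\frac nm\Big)^{3/2}\frac{2W}n+\frac Wm\le\frac{CW}m.$$

Writing $\delta=V/m\le\epsilon$, we have shown that

$$\int_R\psi\,dD\le C\delta\,\ell(2D(R)/\delta)^2\qquad\text{for every fixed }R.\tag{3.5}$$

The function $\psi$ is not random, so we may apply (3.5) to $R_j=\{2^{-j-1}<\psi\le2^{-j}\}$ for $j\ge0$. Put $u_j=\delta^{-1}\int_{R_j}\psi\,dD$. Then $2D(R_j)/\delta\le2^{j+2}u_j$, and so

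$$u_j\le C\big(9+j+\ln(1+u_j)\big)^2.$$

Because $\ln^2(1+u)=o(u)$, this forces $u_j\le C(j+1)^2$. Hence $\int\psi^2dD\le\delta\sum_j2^{-j}u_j\le C\epsilon$. □

**Theorem 7:** *If the targets are $(\Delta,q,D)$-admissible with $\Delta\ge\Delta_0$, and the noise has level $s$, then on any trial $t>6/\Delta_0$ the scale-$\gamma$ prediction errs by $10\gamma$ or more with probability at most*

$$C\left(\Big(1+\frac{s^2L^2}{\gamma^2}\Big)\frac{d(\gamma)\Delta}\gamma\right)^{q/(q+1)}.\tag{3.6}$$

**Proof:** If $d=0$, no such error occurs. Otherwise $V\le6d(1+s^2L^2/\gamma^2)$, so it is enough to prove the bound $C\epsilon$, and we may assume $\epsilon<1$.

The median is too high by $10\gamma$ only if two of the three hypotheses are. The streams are independent of each other and of the new point. If $\psi_1,\psi_2,\psi_3$ are their functions from Lemma 6, this event has probability at most

$$\int(\psi_1\psi_2+\psi_1\psi_3+\psi_2\psi_3)\,dD\le\int(\psi_1^2+\psi_2^2+\psi_3^2)\,dD\le C\epsilon.$$

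Predictions that are too low are handled by the same argument with $f-g$ in place of $g-f$. □

When $s=0$, the size of $\mathcal T_n$ plays no role, and we may let it consist of all subsets. Condition (3.2) then says that $\sum_i(y_i-g(x_i)-2\gamma)_+$ and $\sum_i(g(x_i)-y_i-2\gamma)_+$ are both at most $\gamma V$. For a convex class, $h$ is then found by solving convex feasibility problems. For Lipschitz functions these are linear programs.

## 4 Avoiding errors of all sizes at once

Let $\gamma_k=2^{-k}$, and let $K$ be the first index with $\gamma_K\le\Delta_0$ and $d(\gamma_K)\ge1$. Figure 4.1 combines the predictors for the scales $\gamma_0,\ldots,\gamma_K$.

```
Algorithm All-Scales
Inputs:
    the class F; the noise level s; a floor Δ0;
    the last 6/Δ0 examples; a new point x.

J := [-1, 1];
for k := 0 to K do
    z := the scale-γk prediction at x;
    I := [z - 10γk, z + 10γk];
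    if I and J are disjoint then leave the loop;
    J := J ∩ I;
end for;
predict the midpoint of J;
```

Figure 4.1: Algorithm All-Scales

**Theorem 8:** *Run All-Scales with floor $\Delta_0$ on labels with noise level $s$. For every $q$, every $\Delta\in[\Delta_0,1]$, every $D$, every $(\Delta,q,D)$-admissible sequence, every $t>6/\Delta_0$ and every $\gamma>0$,*

$$\mathbf{Pr}\big(|\hat y_t-f_t(x_t)|>40\gamma\big)\le C\,\epsilon_{sL}(\gamma).$$

*Here $L=\ell(4/\Delta_0)$, and $C$ depends only on $q$.*

**Proof:** If $\gamma>1$ the event is impossible, and if $\gamma\le\gamma_K$ then $\epsilon_{sL}(\gamma)=1$. Otherwise choose $k\le K$ with $\gamma\le\gamma_k<2\gamma$.

Suppose that the intervals for the scales $\gamma_0,\ldots,\gamma_k$ all contain $f_t(x_t)$. Then the loop completes step $k$, and the prediction lies in the interval of that step. The error is at most $20\gamma_k<40\gamma$.

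Let $e_j$ be the value of (3.6) at $\gamma_j$. Since $d(\cdot)$ is nonincreasing and $q/(q+1)\ge1/2$, we have $e_{j+1}\ge\sqrt2\,e_j$. So some interval misses with probability at most $e_0+\cdots+e_k\le4e_k$. Expression (3.6) is nonincreasing in the scale, so $e_k$ is at most its value at $\gamma$. □

Integrating the tail gives the following.

**Corollary 9:** *Under the hypotheses of Theorem 8, for every $p\ge1$,*

$$\mathbf E|\hat y_t-f_t(x_t)|^p\le C\,40^p\,p\int_0^1\gamma^{p-1}\epsilon_{sL}(\gamma)\,d\gamma.$$

For example, a class of pseudo-dimension $d$ has $d(\gamma)\le d$ for all $\gamma$. With exact labels and $q=1$, its absolute and square losses are both $O(\sqrt{d\Delta})$.

## 5 Limits on the tolerable drift for convex classes

We now show that Theorem 8 is essentially the best possible for each convex class. Convexity enters only through the following standard fact.

**Lemma 10:** *Suppose that a convex class $\mathcal F$ shatters $a_1,\ldots,a_n$ with gap $\gamma$ and thresholds $r_i$. Then every $v\in\prod_i[r_i,r_i+\gamma]$ equals $(g(a_1),\ldots,g(a_n))$ for some $g\in\mathcal F$.*

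**Proof:** Otherwise $v$ lies outside the convex hull of the value vectors of the $2^n$ functions $f_I$. Then some vector $w$ has $\sum_iw_i(f_I(a_i)-v_i)<0$ for all $I$. But for $I=\{i:w_i>0\}$ every term is nonnegative. □

In the harbor, the construction looks like this. The sea floor has been still for a long time, so the chart may be perfect. Then, at each of many rarely visited spots, the floor begins to rise or to sink, according to a coin toss. The spots are visited so rarely that the movement ends before enough soundings have been taken. Their rarity also makes the movement cheap for the adversary.

**Lemma 11:** *Let the noise be $N(0,s^2)$ with $s\ge0$. Let $D$ be supported on points $a_i$, and let the $z_i$ be independent random signs. Suppose that the value of each target at $a_i$ lies in $[r_i,r_i+\gamma]$ and depends on no sign other than $z_i$.*

*Fix an $i$ for which $f_t(a_i)$ is $r_i$ or $r_i+\gamma$ according to $z_i$. Let $N$ count the examples used by the tracker that fall on $a_i$ at a time when the value there depends on $z_i$. If $\mathbf EN\le(1+s^2/\gamma^2)/4$, then*

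$$\mathbf{Pr}\big(|\hat y_t-f_t(x_t)|\ge\gamma/2\ \big|\ x_t=a_i\big)\ge1/4.$$

**Proof:** Condition on the other signs and on all the points. Let $\tau$ be the total variation distance between the two distributions of the labels used, one for each value of $z_i$. No prediction is at distance less than $\gamma/2$ from both possible answers. So the conditional probability of error is at least $(1-\tau)/2$, and it suffices to show $\mathbf E\tau\le1/2$.

We have $\tau=0$ when $N=0$. If $s\le\gamma$, this gives $\mathbf E\tau\le\mathbf EN\le1/2$.

If $s>\gamma$, the two distributions are Gaussian, with means at Euclidean distance at most $\gamma\sqrt N$. Hence $\tau\le\gamma\sqrt N/(2s)$. Since $\mathbf EN\le s^2/(2\gamma^2)$, again $\mathbf E\tau\le1/2$. □

**Theorem 12:** *Let $\mathcal F$ be convex with $d(\gamma)\ge2$, and let the noise be $N(0,s^2)$ with $s\ge0$. For every tracker and every sufficiently large $t$, there are a distribution $D$ and a $(\Delta,q,D)$-admissible sequence for which*

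$$\mathbf{Pr}\big(|\hat y_t-f_t(x_t)|\ge\gamma/2\big)\ge\epsilon_s(\gamma)/16.$$

**Proof:** Put

$$n=d(\gamma)-1,\qquad v=1+s^2/\gamma^2,\qquad\rho=\epsilon_s(\gamma)/4,\qquad m=\lceil vn/(4\rho)\rceil.$$

Let $a_0,\ldots,a_n$ be shattered with gap $\gamma$. Let $D$ give mass $\rho/n$ to each of $a_1,\ldots,a_n$ and the remaining mass to $a_0$. Take $t>m$ and independent random signs $z_1,\ldots,z_n$.

The value at $a_0$ is always $r_0$. For $i\ge1$, the value at $a_i$ is $r_i+\gamma/2$ through trial $t-m$. On trial $t-m+j$, for $1\le j\le m$, it is

$$r_i+\frac\gamma2+z_i\,\frac{j\gamma}{2m},$$

and after trial $t$ it stays fixed. Lemma 10 supplies members of $\mathcal F$ with these values.

By (1.1), $\rho^{1+1/q}\le v\,d(\gamma)\Delta/(4\gamma)$. So each step has $L_q(D)$ norm at most

$$\frac{\rho^{1/q}\gamma}{2m}\le\frac{2\rho^{1+1/q}\gamma}{vn}\le\frac{d(\gamma)\Delta}{2n}\le\Delta,$$

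and the sequence is admissible.

Only $m-1$ trials before $t$ depend on the signs. For each $i\ge1$, the expected number of them that fall on $a_i$ is $(m-1)\rho/n\le v/4$. By Lemma 11, the tracker errs by at least $\gamma/2$ with probability at least $\rho/4$. Some fixed choice of the signs does at least as well as this average. □

Together, the two theorems give the optimal risk.

**Corollary 13:** *Let $\mathcal F$ be convex, and suppose that $d(\gamma_*)\ge2$ for some $\gamma_*\le1$. Put $G=\sup_{\gamma\le\gamma_*}\gamma^p\epsilon_s(\gamma)$.*

*(a) There are positive constants $c_1,c_2$, depending only on $p$, $q$ and $\gamma_*$, such that*

$$c_1G\le R_p(\Delta)\le c_2\,G\,\ln^3(e/\Delta).$$

*If $s=0$, the exponent 3 can be replaced by 1.*

*(b) Suppose also that $d(\gamma)=\Theta(\gamma^{-\alpha})$ as $\gamma\to0$, with $\alpha>0$. Fix $s$, and let $\beta=\alpha+1$ if $s=0$ and $\beta=\alpha+3$ if $s>0$. Then, as $\Delta\to0$,*

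$$R_p(\Delta)=\tilde\Theta\big(\Delta^{\min\{q/(q+1),\ p/\beta\}}\big).$$

*If $s=0$ and $p/\beta\ne q/(q+1)$, this holds without logarithmic factors.*

**Proof:** The lower bound in (a) follows from Theorem 12. For the upper bound, use Corollary 9 with $\Delta_0=\Delta$. We have $\epsilon_{sL}\le L^2\epsilon_s$, and the two are equal when $s=0$.

Split $\int_0^1\gamma^{p-1}\epsilon_s(\gamma)\,d\gamma$ at $\gamma'=\min(\Delta,\gamma_*)$ and at $\gamma_*$. The first part is at most $\gamma'^p$, which is at most $G$ because $\epsilon_s(\gamma')=1$. The second is at most $G\ln(1/\Delta)$. The third is at most $\epsilon_s(\gamma_*)\le G/\gamma_*^p$.

In (b), $\epsilon_s(\gamma)$ has the order of $\min\{1,(\Delta\gamma^{-\beta})^{q/(q+1)}\}$ on $(0,\gamma_*]$. Up to constants, $\gamma^p\epsilon_s(\gamma)$ therefore equals $\gamma^p$ below $\Delta^{1/\beta}$ and $\Delta^{q/(q+1)}\gamma^{p-\beta q/(q+1)}$ above it. So $G$ has the order of the larger of its values at $\Delta^{1/\beta}$ and $\gamma_*$. If the exponent $p-\beta q/(q+1)$ is nonzero, the integral has this order too. □

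The 1-Lipschitz functions from $[0,1]^k$ to $[-1,1]$ have $\alpha=k$. The class

$$\mathit{LINEAR}=\{x\mapsto\langle\theta,x\rangle:\|\theta\|\le1\}$$

on the unit ball of $\ell_2$ has $\alpha=2$. These standard values give the optimal losses in the table of Section 1.

## 6 Windows and weights

A *window tracker of length $m$* predicts using only the new point, the multiset of the last $m$ examples, and its own randomness. It may process them in any way, and $m$ may be tuned to $\mathcal F$, $\Delta$, $p$, $q$ and $s$. Minimizing any loss over the last $m$ examples, with any regularizer and with ties broken without regard to order, is an example.

**Theorem 14:** *Under the hypotheses of Corollary 13(b), every window tracker has risk*

$$\Omega\big(\Delta^{pq/(p+q(\beta-1))}\big).$$

*This is polynomially larger than $R_p(\Delta)$ whenever $q<p<\beta-1$.*

**Proof:** We give two adversaries.

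The first does not move. Choose $\gamma=c\,m^{-1/(\beta-1)}$, with the constant $c$ small enough that $(1+s^2/\gamma^2)d(\gamma)\ge4m$. Let $D$ be uniform on $d(\gamma)$ shattered points, and let the target be a random corner of the box in Lemma 10. The window is expected to contain $m/d(\gamma)$ examples at each point. By Lemma 11, the risk is $\Omega(m^{-p/(\beta-1)})$.

The second uses two points $a_0,a_1$ shattered with gap $\gamma_*$. It gives $a_1$ the mass $\rho=\min\{1,(m\Delta/\gamma_*)^q\}$, gives $a_0$ the rest, and holds the value at $a_0$ fixed. Between trials $t-m-1$ and $t$, the value at $a_1$ either rises linearly from $r_1$ to $r_1+\gamma_*$ or falls linearly from $r_1+\gamma_*$ to $r_1$. Both sequences are admissible.

Inside the window, the two sequences take the same values in opposite orders. The multiset of examples thus has the same distribution in both cases. In one of them, the tracker errs by at least $\gamma_*/2$ with probability at least $\rho/2$.

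The risk is therefore at least a constant times

$$\max\big\{m^{-p/(\beta-1)},\ \min\{1,(m\Delta)^q\}\big\}.$$

The first term decreases with $m$ and the second is nondecreasing. They meet at the stated value. Its exponent is less than $p/\beta$ when $p>q$, and less than $q/(q+1)$ when $p<\beta-1$. □

For the square loss with $L_1$ drift and Gaussian noise, the condition $q<p<\beta-1$ holds for every $\alpha>0$.

We turn to weights. On trial $t$, *weighted ridge regression* predicts $\langle\hat\theta,x_t\rangle$, where $\hat\theta$ is the least-norm minimizer of

$$\sum_{j=1}^{t-1}w_j\big(y_{t-j}-\langle\theta,x_{t-j}\rangle\big)^2+\mu\|\theta\|^2.$$

The weights $w_j\ge0$ are fixed before the data are drawn. We let $\mu\ge0$ depend on the data, so the least-norm weighted least squares fit over the unit ball is included.

**Theorem 15:** *Consider $\mathit{LINEAR}$ with $N(0,1)$ noise, $q=1$ and $\Delta<1$. For every sufficiently large $t$ there are one distribution and one admissible sequence on which weighted ridge regression has*

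$$\mathbf E(\hat y_t-f_t(x_t))^2\ge\Delta^{1/3}/3200$$

*for every choice of the weights and of $\mu$. In contrast, $R_2(\Delta)=\tilde\Theta(\Delta^{2/5})$.*

**Proof:** The last claim is Corollary 13(b) with $\beta=5$.

Let $n=\lceil\Delta^{-1/3}\rceil\ge2$ and $t>m=n^2$. Let $D$ be uniform on the basis vectors $e_1,\ldots,e_n$. Coordinates $2,\ldots,n$ of the target always equal $1/(2\sqrt n)$. Coordinate 1 equals $-1/2$ through trial $t-m$, rises linearly to $1/2$ on trial $t$, and then stays fixed. The other coordinates are zero. The targets have norm less than 1, and the drift is at most $1/(nm)\le\Delta$.

Among the examples at $e_i$, let $W_i$ be the total weight, $W_i'$ the weight of those from the last $m$ trials, and $Y_i$ the weighted sum of the labels. Then $\hat\theta_i=Y_i/(W_i+\mu)$, with $\hat\theta_i=0$ if $W_i=0$. Whatever $\mu$ is, $Y_i\le0$ implies $\hat\theta_i\le0$. By symmetry, $\pi=\mathbf{Pr}(W_i'\le W_i/2)$ is the same for all $i$.

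Suppose first that $\pi\ge1/2$. Given the points, $Y_1$ is a possibly degenerate Gaussian with mean at most $W_1'-W_1/2$. Hence $\mathbf{Pr}(Y_1\le0)\ge\pi/2\ge1/4$. The correct value at $e_1$ is $1/2$, so the expected loss is at least $1/(16n)$.

Now suppose that $\pi<1/2$, and fix $i\ge2$. By Markov's inequality, $e_i$ occurs more than $4n$ times in the last $m$ trials with probability at most $1/4$. So with probability at least $1/4$, it occurs at most $4n$ times and $W_i'>W_i/2$.

Given such points, $Y_i$ has mean $W_i/(2\sqrt n)$. By the Cauchy–Schwarz inequality its variance is at least $W_i'^2/(4n)\ge W_i^2/(16n)$. The mean is at most two standard deviations, so $Y_i\le0$ with conditional probability greater than $1/50$. Summing over $i\ge2$, the expected loss is at least

$$\frac{n-1}n\cdot\frac1{200}\cdot\frac1{4n}\ge\frac1{1600\,n}.$$

In both cases the result follows from $n\le2\Delta^{-1/3}$. □

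The instance in this proof is chosen before the weights. So even weights selected with full knowledge of the distribution and the targets do not reach the optimal rate.

## 7 Conclusions

For a convex class of bounded functions, the fat-shattering function determines how often a tracker must make an error of each size, at every scale where two points are shattered. One algorithm meets all these bounds together. The match is up to constants for exact labels and up to logarithmic factors for Gaussian noise. For convex classes, this supplies the general lower bounds and the treatment of the square loss that Helmbold and Long asked for.

The results also bear on their question about weights. In the regression problem of Theorem 15, the difficulty is that one forgetting schedule has to serve large and small changes alike, and changing its shape does not help. We have not settled the value of weights for $\{0,1\}$-valued classes.

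Several problems remain. The upper bound holds for all classes, but the lower bound needs the boxes of Lemma 10. Without some such assumption, the members of a class may be too far apart for the target to move between them in small steps. With noise, we do not know the correct logarithmic factors. We also do not know whether the rate $\Delta^{2/5}$ for linear functions can be reached in polynomial time. Ma, Cao, Diakonikolas and Diakonikolas (2026) give evidence of a computational barrier for the related problem of tracking noisy halfspaces.
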